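\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\er}{Erd\H{o}s--R\'enyi}
\newcommand{\aal}{\bar\alpha}
\newcommand{\id}{\mathbb{I}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ei}{\mathbb{E}_\infty}
\newcommand{\Pin}{\mathbb{P}_\infty}
\newcommand{\Pw}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Excitatory linear processes on the \er\ graph:\\ phase space and critical exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Hawkes and vector autoregressive processes with an exponential kernel on the giant component of an \er\ graph of fixed mean degree $d>1$. The two orientations of each edge carry independent positive weights, whose common law is non-constant and has all positive and negative moments. The rows of the interaction matrix are normalized to a common sum. We first send the size to infinity and then approach the instability point. The limit is governed by an explicit number $\kappa$, which takes every positive value as $d$ varies. The fraction of eigenvalues with real part within $\eps$ of the largest one is $\eps^{\kappa+o(1)}$. The autocorrelation averaged over components is $\tau^{1-\kappa+o(1)}$ if $\kappa>1$, and infinite if $\kappa<1$. The autocorrelation of a single component is almost surely $\tau^{1-2\kappa+o(1)}$ if $\kappa>1/2$, and infinite if $\kappa<1/2$. This answers a question of Mastromatteo, Bacry and Muzy. It also shows that non-reciprocal excitation can give long memory to almost every component of a random graph, with no negative interactions.
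\end{abstract}

\section{Introduction}

A large network of linear units can relax slowly even when every unit relaxes fast. Mastromatteo, Bacry and Muzy~\cite{MBM} found two instances of this effect at the instability point. On a lattice of dimension $D>2$ the autocorrelation decays as $\tau^{1-D/2}$, and for interactions drawn from the Gaussian Orthogonal Ensemble (GOE) it decays as $\tau^{-1/2}$. The first instance relies on geometry. The second relies on negative interactions, which a linear Hawkes process cannot have. On random regular graphs with equal positive weights they found no power law, and they suggested that slow relaxation requires some frustration.

Their paper ends its discussion of random graphs with a problem. It asks for an ensemble of non-negative matrices in which (i) the largest eigenvalue concentrates, (ii) it touches the bulk, and (iii) the spectral density vanishes at the edge, so that a critical Hawkes process has non-trivial correlations. The \er\ graph is proposed as a candidate, but its largest adjacency eigenvalue diverges, and the authors ask whether that ensemble can be modified to control this eigenvalue.

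We show that it can. We keep the giant component as it is, put independent weights on the oriented edges, and normalize the total input of each vertex. The weighted degrees then do not fluctuate. We use an exponential kernel and non-constant weights with all positive and negative moments, and we take the large-size limit before the critical one. In the three directions considered in~\cite{MBM}, the results are as follows.

{\bf Stability.} The largest eigenvalue is deterministic. The bulk touches it, with an edge exponent $\kappa$ given by Eq.~\eqref{eq:kappa}. For $\kappa>1$, conditions (i)--(iii) hold, the last in integrated form. They also hold for a symmetric version of the ensemble (Theorem~\ref{thm:spec}).

{\bf Endogeneity.} All components have exactly the same mean intensity, and no component excites itself directly.

{\bf Relaxation.} For $\kappa>1$ the average autocorrelation has the exponent of a lattice of dimension $2\kappa$ (Theorem~\ref{thm:av}). For $\kappa>1/2$ almost every single component has the exponent of a lattice of dimension $4\kappa$ (Theorem~\ref{thm:as}). In particular, for $1/2<\kappa<1$ almost every component has finite correlations and long memory, while the average over components is infinite. The interaction matrix is not normal, so the eigenvalue formula of~\cite{MBM} is not available for these computations.

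Several lines of earlier work are relevant.
\begin{itemize}
\item The GOE mechanism has been developed for neural networks in~\cite{CB,McC}, with symmetric couplings of both signs. In econometrics, long memory has been obtained by aggregating nearly unstable units~\cite{Granger}, from networks of suitable spectral dimension~\cite{Sch}, and from large autoregressions with a Toeplitz structure~\cite{CHL}.
\item Spectra of sparse random Markov matrices have been computed under detailed balance~\cite{Kuhn}, and those of non-reversible generators for growing degree~\cite{BCC}. Power laws caused by rare regions of an \er\ graph have been found, heuristically and numerically, for the disordered contact process~\cite{MJCO}.
\item The closest mathematical work concerns one random walk in a random environment on a Galton--Watson tree~\cite{LP}. A\"id\'ekon~\cite{Aid} found its displacement exponent on trees without leaves. Ben Arous and Hammond~\cite{BH,Ham} analyzed trapping in dead ends when every bias points away from the root. Our equation for $\kappa$ is their equation for the trapping exponent. In our environment the biases point both ways and no root is preferred.
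\item Traps are known to separate averaged from almost sure return probabilities among random conductances on $\mathbb{Z}^D$~\cite{FM,BBHK}.
\end{itemize}
Correlations involve \emph{two} walks in the same environment. Our main technical contributions are a half-moment bound on the probability that they intersect late (Proposition~\ref{prop:I}) and an almost sure lower bound with the same exponent. To our knowledge, the exponent $2\kappa$ that results, and the three theorems, are new.

Section~\ref{sec:lin} recalls the linear models. Section~\ref{sec:ens} defines the ensemble and states the results, and Section~\ref{sec:concl} discusses their scope. The proofs are in the Appendices.

\section{Linear systems with constant row sums}\label{sec:lin}

Let $P$ be a finite stochastic matrix, let $0<\aal<1$, and set $\alpha=\aal P$. We consider the stationary Hawkes process~\cite{Hawkes} with intensities
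\begin{equation}
\Lambda_i(t)=(1-\aal)+\sum_j\alpha_{ij}\int_{-\infty}^t e^{-(t-s)}\,dX_j(s).
\end{equation}

{\bf Stability and endogeneity.} The spectral radius of $\alpha$ is $\aal$, so the process is stable. Every mean intensity equals $1$, and a fraction $\aal$ of the events is endogenous. The baseline vanishes as $\aal\to1$, as in~\cite{MBM,BM}. Thus the stability and homogeneity assumptions (H1) and (H3) of~\cite{MBM} hold exactly. We do not impose their unitarity assumption (H2).

{\bf Correlation.} Define
\begin{equation}\label{eq:psi}
\psi_t=\sum_{k\ge1}\aal^kP^k\,\frac{e^{-t}t^{k-1}}{(k-1)!}.
\end{equation}
The usual covariance formula~\cite{MBM,Hawkes} gives the autocorrelation of component $i$ at lag $\tau>0$:
\begin{equation}\label{eq:c}
c_{ii}(\tau)=\psi_\tau(i,i)+\int_0^\infty\sum_j\psi_s(i,j)\,\psi_{s+\tau}(i,j)\,ds .
\end{equation}
The continuous-time vector autoregressive model of~\cite{MBM}, with the same kernel and unit noise covariance, obeys the same formula. Our results therefore apply to both models.

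The matrix $p_t=e^{t(P-\id)}$ is the transition kernel of a walk that jumps at rate one according to $P$. At $\aal=1$ we have $\psi_t=p_tP$. The integral in~\eqref{eq:c} then counts the visits of two independent walks to a common vertex, with a delay $\tau$ between them.

\section{The row-normalized \er\ ensemble}\label{sec:ens}

\subsection{Definition}

Fix $d>1$. Let $\mathcal{G}_N$ be the largest component of the \er\ graph with $N$ vertices and edge probability $d/N$. Let $w>0$ be a random variable satisfying
\begin{itemize}
\item {\bf (W) Weight Assumption.} $w$ is not constant, and $\E[w^u]<\infty$ for every real $u$.
\end{itemize}
Give each oriented edge $(i,j)$ an independent copy $w_{ij}$ of $w$. In particular $w_{ij}$ and $w_{ji}$ are independent. Set
\begin{equation}\label{eq:P}
P_{ij}=\frac{w_{ij}}{\sum_{k\sim i}w_{ik}}\quad\text{if }i\sim j,\qquad P_{ij}=0\quad\text{otherwise}.
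\end{equation}

Let $\eta\in(0,1)$ solve $\eta=e^{-d(1-\eta)}$, and let $d_*=d\eta<1$ be the dual mean degree. The function $\chi(u)=\E[w^u]\,\E[w^{-u}]$ is even, strictly convex and unbounded, with $\chi(0)=1$. Hence there is a unique $\kappa>0$ such that
\begin{equation}\label{eq:kappa}
d_*\,\E[w^{\kappa}]\,\E[w^{-\kappa}]=1 .
\end{equation}
As $d$ increases from $1$ to $\infty$, $d_*$ decreases from $1$ to $0$. For any law satisfying (W), however narrow, $\kappa$ therefore runs through all of $(0,\infty)$.

\subsection{Stability and the spectral edge}

Let $\mathcal{N}_N(\eps)$ be the fraction of the eigenvalues $\lambda$ of $P$, counted with algebraic multiplicity, for which $\operatorname{Re}\lambda\ge1-\eps$. These eigenvalues lie within $\sqrt{2\eps}$ of $1$.

\begin{theorem}\label{thm:spec}
Let $d>1$ and assume {\rm(W)}. The Perron eigenvalue of $P$ is $1$. For every $\delta>0$ and every sufficiently small fixed $\eps>0$,
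\begin{equation}\label{eq:edge}
\eps^{\kappa+\delta}\le\mathcal{N}_N(\eps)\le\eps^{\kappa-\delta}
\end{equation}
with probability tending to one as $N\to\infty$. The same bounds hold for the symmetric non-negative matrix $\tilde P_{ij}=\sqrt{P_{ij}P_{ji}}$, whose spectral radius is at most $1$ and tends to $1$ in probability.
\end{theorem}

For $\kappa>1$ the limiting spectral mass within $\eps$ of the edge is $o(\eps)$. This is the integrated form of condition (iii). The results on correlations below concern $P$.

\subsection{Relaxation in the large-size limit}

Let $\T$ be a Galton--Watson tree with root $o$, Poisson$(d)$ offspring, and independent copies of $w$ on its oriented edges. Write $\Pb,\E$ for its law and expectation, and $\Pin,\Ei$ for the same conditioned on $\T$ being infinite. Equations~\eqref{eq:psi}--\eqref{eq:P} make sense on $\T$. Let $C_{\aal}(\tau)$ be the resulting value of $c_{oo}(\tau)$.

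The giant component converges locally in probability to the conditioned tree~\cite[Sec.~2.6]{vdH}. Since the weights are independent, the weighted graph converges too. Explicitly, for every bounded measurable function $f$ of a weighted ball of fixed radius, the average of $f$ over the vertices of $\mathcal{G}_N$ tends in probability to $\Ei[f]$.

Now insert~\eqref{eq:psi} in~\eqref{eq:c}. The term with powers $k,m$ lies in $[0,\aal^{k+m}]$ and depends on a ball of fixed radius. It follows that, for fixed $\aal<1$, the autocorrelation of a uniformly chosen component converges in law to $C_{\aal}$ under $\Pin$, jointly at any finite set of lags. Its average over components converges in probability to $\Ei[C_{\aal}(\tau)]$.

Every term increases with $\aal$, so the critical limits exist in $[0,\infty]$:
\begin{equation}\label{eq:limits}
C(\tau)=\lim_{\aal\uparrow1}C_{\aal}(\tau),\qquad
\overline{c(\tau)}=\lim_{\aal\uparrow1}\lim_{N\to\infty}\frac1{|\mathcal{G}_N|}\sum_ic_{ii}(\tau)=\Ei[C(\tau)].
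\end{equation}
The order of the limits is that of~\cite{MBM}.

\subsection{Criticality}

\begin{theorem}[Average over components]\label{thm:av}
Let $d>1$ and assume {\rm(W)}. If $\kappa>1$, then $\overline{c(\tau)}$ is finite for all $\tau>0$, and
\[
\overline{c(\tau)}=\tau^{1-\kappa+o(1)}\qquad(\tau\to\infty).
\]
If $\kappa<1$, then $\overline{c(\tau)}=\infty$ for all $\tau>0$.
\end{theorem}

\begin{theorem}[Single component]\label{thm:as}
Let $d>1$ and assume {\rm(W)}. The following holds $\Pin$-almost surely. If $\kappa>1/2$, then $C(\tau)$ is bounded on $\tau>0$, and
\[
C(\tau)=\tau^{1-2\kappa+o(1)}\qquad(\tau\to\infty).
\]
If $\kappa<1/2$, then $C(\tau)=\infty$ for all $\tau>0$.
\end{theorem}

We say that a finite autocorrelation has \emph{long memory} if it is not integrable. The theorems give four phases.
\begin{center}
\begin{tabular}{c|c|c}
 & single component & average over components\\ \hline
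$\kappa<1/2$ & infinite & infinite\\
$1/2<\kappa<1$ & long memory & infinite\\
$1<\kappa<2$ & integrable power law & long memory\\
$\kappa>2$ & integrable power law & integrable power law
\end{tabular}
\end{center}
The disorder of the weights is needed. If $w$ is constant, both $C(\tau)$ and $\overline{c(\tau)}$ decay faster than any power (Appendix~\ref{app:upper}).

{\bf The mechanism.} The following picture guides the proofs. With probability about $L^{-\kappa}$, a vertex carries a dead end of logarithmic size that holds the walk for a time $L$. Two walks caught in it contribute about $L$ to the correlation at lags up to $L$. The average is dominated by components lying inside such a trap, which gives $L^{1-\kappa}$. From a typical component, the most accessible trap of this strength is reached with probability about $L^{-\kappa}$. Both walks have to reach it, which gives $L^{1-2\kappa}$.

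{\bf Examples.} If $\log w$ is Gaussian with variance $\sigma^2$, then $\kappa=\sigma^{-1}\sqrt{\log(1/d_*)}$. If $d=2$ and $w$ equals $1$ or $10$ with equal probability, then $\kappa\approx0.887$. In this case almost every component has long memory, with decay exponent $2\kappa-1\approx0.77$.

\section{Conclusions}\label{sec:concl}

The \er\ graph with non-negative, non-reciprocal interactions realizes every positive relaxation exponent, for the average or for a single component. Neither geometry nor frustration is therefore necessary for long memory in a linear system with a short-range kernel. Fluctuations of the mean intensities, which accompany long memory in the GOE analysis of~\cite{MBM}, are not necessary either.

In this ensemble the average over components does not describe a typical component. If the average decays with exponent $\gamma>0$, almost every component decays with exponent $2\gamma+1$.

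We have determined exponents, not prefactors. We have not decided the finiteness of $C$ at $\kappa=1/2$ or of $\overline{c}$ at $\kappa=1$, nor integrability when a decay exponent equals $1$. Other kernels, and limits in which $\aal$ depends on $N$, are not treated.

\appendix

\section{The walk on the limiting tree}\label{app:tree}

Call $u>0$ \emph{admissible} if $d_*\chi(u)<1$. Under (W) this means $u<\kappa$. Appendices~\ref{app:tree} and~\ref{app:late} also allow constant $w$, for which every $u>0$ is admissible. The letter $K$ denotes positive constants that may depend on $d$, $u$ and the law of $w$.

\subsection{Notation and standard facts}

Write $|x|$ for the generation of $x$, $x^-$ for its parent, and $x\le z$ if $z$ is $x$ or a descendant of $x$. We give the root an extra independent weight $w_{oo^-}$, which the walk ignores. Let $\T_x$ be the tree formed by $x$ and its descendants, together with all weights leaving its vertices, including $w_{xx^-}$. Under $\Pb$, given generations $0,\dots,k$ and the weights leaving generations $0,\dots,k-1$, the $\T_x$ with $|x|=k$ are independent copies of $\T_o$.

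{\bf Backbone and bushes.} A vertex $v$ is in the \emph{backbone} if $\T_v$ is infinite. The finite subtrees rooted at its children are its \emph{bushes}. Its \emph{block} $B(v)$ consists of $v$ and these bushes. Its \emph{record} consists of its number $\nu(v)$ of backbone children, its weighted bushes, and the weights leaving $v$.

Under $\Pin$ the tree is generated by independent, identically distributed records~\cite[Sec.~5.7]{LPbook}. The variable $\nu$ is Poisson$(d-d_*)$ conditioned to be positive, so $\Pin(\nu=1)=d_*$. Independently of $\nu$, the block is a Galton--Watson tree with Poisson$(d_*)$ offspring. Its size has an exponential tail.

{\bf Mass transport.} The weighted Poisson tree is unimodular~\cite{AL}. That is, if $F(x,z)\ge0$ is a measurable function of the unrooted weighted tree with two marked vertices, invariant under isomorphism, then
\begin{equation}\label{eq:mtp}
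\E\sum_zF(o,z)=\E\sum_zF(z,o).
\end{equation}

{\bf Conductances.} For a child $y$ of $x$ put $A(y)=w_{xy}/w_{xx^-}$, and for $x\le z$ put $\Pi(x,z)=\prod_{x<y\le z}A(y)$. Along a line of descent the factors are independent, with $\E[A^u]=\chi(u)$, and $\log A$ is symmetric. The walk on $\T$ is reversible, with conductance $\Pi(o,x)$ on the edge $\{x^-,x\}$.

{\bf Hitting probabilities.} Let $\Pw_x$ be the law of the walk started at $x$ in a fixed environment. Let $H_y$ be the hitting time of $y$, and $h(x,y)=\Pw_x(H_y<\infty)$, with $h(x,x)=1$. The function $h$ is multiplicative along paths of the tree.

We will use the following \emph{pruning inequality}: deleting a branch that contains neither $x$ nor $y$ cannot decrease $h(x,y)$. Indeed, an excursion into that branch either comes back to the vertex it left from or never comes back.

Finally let $b(x)=\Pw_x(H_{x^-}=\infty)$. This is a function of $\T_x$, and $b(o)$ denotes the same function of $\T_o$. Conditioning on the first step gives
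\begin{equation}\label{eq:rec}
b(x)=\frac{S(x)}{w_{xx^-}+S(x)},\qquad S(x)=\sum_{y:\,y^-=x}w_{xy}\,b(y).
\end{equation}
We set $\theta=\E[b(o)]$.

\subsection{Escape probabilities}

The transience argument below is that of~\cite{LP}. Negative moments of $b$ are also used in~\cite{Aid}.

\begin{lemma}\label{lem:b}
We have $b(o)>0$ $\Pin$-almost surely, so $\theta>0$. Moreover $\Ei[b(o)^{-u}]<\infty$ for every admissible $u$.
\end{lemma}

\begin{proof}
Fix $k$ with $d^k>2$. Call $z\ge x$ a good descendant of $x$ if $|z|=|x|+k$, $\Pi(x,z)\ge1$, and each factor of $\Pi(x,z)$ is at least $1/K$. Since $\log A$ is symmetric, the mean number of good descendants exceeds $1$ for large $K$. The iterated good descendants of $o$ thus form a supercritical Galton--Watson tree. When it survives, this tree almost surely carries a unit flow of finite energy for unit conductances~\cite[Thm.~3.5, Cor.~5.10]{LPbook}.

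Route this flow along the corresponding paths of $\T$, where all conductances are at least $K^{-k}$. Each of the $k$ layers of edges below a vertex $x$ of the embedded tree contributes at most $K^k$ times the square of the flow through $x$. The energy is therefore finite, and $\Pb(b(o)>0)>0$. By~\eqref{eq:rec}, $\Pb(b(o)=0)$ is a fixed point of $s\mapsto e^{-d(1-s)}$, so it equals $\eta$. Finite trees have probability $\eta$ and satisfy $b(o)=0$. This proves the first claim.

For a backbone vertex $x$, let $1/R_n(x)$ be the probability that the walk from $x$ reaches a backbone vertex $n$ generations below $x$ before it hits $x^-$. At the root, use the same function of $\T_o$. Then $R_0=1$, $R_n\uparrow R=1/b$, and
\[
R_{n+1}(x)=1+\frac{w_{xx^-}}{\sum_{i\le\nu(x)}w_{xy_i}/R_n(y_i)},
\]
where the $y_i$ are the backbone children. By induction $m_n=\Ei[R_n(o)^u]$ is finite.

Given $\nu=1$, the fraction has $u$-th moment $\chi(u)m_n$. Given $\nu\ge2$, it is at most
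\[
w_{xx^-}\big(w_{xy_1}^{-1}+w_{xy_2}^{-1}\big)\min\{R_n(y_1),R_n(y_2)\}.
\]
For any $M$, the minimum has $u$-th moment at most $M^u+m_n\Pin(R>M)$, by independence. Using $(1+s)^u\le K_\delta+(1+\delta)s^u$, we obtain
\[
m_{n+1}\le K_{\delta,M}+(1+\delta)\big[d_*\chi(u)+K\,\Pin(R>M)\big]m_n ,
\]
with $K$ independent of $M$. For small $\delta$ and large $M$ the coefficient of $m_n$ is less than $1$. So $(m_n)$ is bounded, and monotone convergence finishes the proof.
\end{proof}

\subsection{Visits to a generation}

Parts (a) and (b) below are the regeneration argument of~\cite[Lemma~2.1]{Aid}.

\begin{lemma}\label{lem:gen}
For every $k\ge0$:
\begin{itemize}
\item[(a)] $\E\sum_{|x|=k}h(o,x)f(\T_x)\le\theta^{-1}\E[f(\T_o)]$ for every measurable $f\ge0$.
\item[(b)] Averaged over $\Pb$, the probability that the walk from $o$ visits more than $r\ge1$ vertices of generation $k$ is at most $(1-\theta)^r$.
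\item[(c)] $\E\sum_{|x|=k}h(o,x)^2\le Ke^{-k/K}$.
\end{itemize}
\end{lemma}

\begin{proof}
The case $k=0$ is trivial, so let $k\ge1$.

(a) Since $h(o,x)$ does not depend on $\T_x$, the left side equals $\E[f(\T_o)]\,\E\sum_{|x|=k}h(o,x)$. The events that the walk hits $x$ and afterwards never hits $x^-$ are disjoint for $|x|=k$. Hence $\sum_{|x|=k}h(o,x)b(x)\le1$. Taking $f=b$ gives $\E\sum_{|x|=k}h(o,x)\le1/\theta$.

(b) When the walk reaches a new vertex $x$ of generation $k$, the tree $\T_x$ is independent of the past. With conditional probability $\theta$ the walk never returns to $x^-$, and then it visits no further vertex of that generation.

(c) Let $y$ be a child of $x$. At each visit to $x$ the walk may step to $y$, or leave forever through a sibling $y'$ of $y$. Comparing these possibilities gives
\[
h(x,y)\le g(x,y):=\frac{w_{xy}}{w_{xy}+\sum_{y'\ne y}w_{xy'}b(y')}.
\]
The right side is a function of $\T_x$ that does not depend on $\T_y$. Induction on $k$ yields
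\[
\E\sum_{|x|=k}h(o,x)^q\le a_q^k,\qquad a_q=\E\sum_{|y|=1}g(o,y)^q .
\]
As $q\to\infty$, $a_q$ tends to the mean number of children all of whose siblings have finite subtrees. This mean is $d\eta=d_*<1$. Fix $q>2$ with $a_q<1$. H\"older's inequality and (a) bound the expectation in (c) by $\theta^{-(q-2)/(q-1)}a_q^{k/(q-1)}$.
\end{proof}

\subsection{Time spent in a block}

\begin{lemma}\label{lem:T}
There is a function $T(v)$ of $\T_v$, equal to zero off the backbone, with $\E[T(o)^u]<\infty$ for every admissible $u$, such that for every backbone vertex $v$ and integer $r\ge1$,
\[
\Pw_o\big(\text{the total time spent in }B(v)\text{ exceeds }2rT(v)\big)\le2^{-r}h(o,v).
\]
\end{lemma}

\begin{proof}
If $y$ lies in a bush, the commute time identity shows that the mean time to go from $y$ to $y^-$ is $V(y)=2\sum_{z\ge y}\Pi(y,z)-1$. Put $M(v)=1+\sum_{y\in B(v)\setminus\{v\}}V(y)$. Then
\[
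M(v)\le1+2|B(v)|^2\max\Pi(y,z),
\]
where the maximum is over pairs $y\le z$ in $B(v)\setminus\{v\}$, and is zero if there are none. For admissible $u$, summing over the same pairs gives
\[
\Ei\sum\Pi(y,z)^u=\frac{d_*}{1-d_*}\sum_{n\ge0}\big(d_*\chi(u)\big)^n<\infty .
\]
The size of a block has all moments, and the admissible exponents form an open interval. By H\"older's inequality, $M(o)$ has every admissible moment.

Let $W(v)$ be the sum of all weights leaving $v$, including $w_{vv^-}$, and set $T(v)=2M(v)W(v)/S(v)$. If $y_1$ is the first backbone child, then $S(v)\ge w_{vy_1}b(y_1)$. The variable $b(y_1)$ is independent of the record of $v$, and $W(v)/w_{vy_1}$ has all moments. Lemma~\ref{lem:b} and H\"older's inequality now give the moment bound.

At each visit to $v$, the walk leaves forever with probability at least $S(v)/W(v)$. One visit, together with the excursion into a bush that may follow it, has mean duration at most $M(v)$. From inside a bush the mean time to reach $v$ is also at most $M(v)$. So the mean total time in $B(v)$ is at most $T(v)$, from every starting point. Markov's inequality and the strong Markov property, applied $r$ times, give the factor $2^{-r}$. The factor $h(o,v)$ appears because the block is entered through $v$.
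\end{proof}

\section{Late intersections of two walks}\label{app:late}

\subsection{A half-moment bound}

Let $Y,Y'$ be independent walks from $o$ in the same environment. Let $I(t)$ be the probability, given the environment, that at some time $s\ge t$ the walk $Y$ is at a vertex that $Y'$ ever visits. The function $I$ is non-increasing.

\begin{proposition}\label{prop:I}
For every admissible $u$ we have $\Ei\big[\sqrt{I(t)}\big]\le Kt^{-u}$ for $t\ge1$. Consequently $\Ei[I(t)]\le Kt^{-u}$, and $\Pin$-almost surely $I(t)\le t^{-2u}$ for all large $t$.
\end{proposition}

\begin{proof}
Let $t$ be large and $r=\lceil\log^2t\rceil$. Call $z$ \emph{slow} if $T(z)>t/(8r^3)$.

{\bf Step 1: exceptional events.} Consider the following events.
\begin{itemize}
\item[$E_1$:] $Y$ and $Y'$ visit a common vertex of generation $r$.
\item[$E_2$:] $Y$ reaches generation $2r$ and later returns to generation $r$.
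\item[$E_3$:] $Y$ visits more than $r$ vertices in one of the generations $1,\dots,2r$.
\item[$E_4$:] $Y$ spends more than $t/(4r^2)$ in the block of a backbone vertex $v$ that is not slow and has $|v|\le2r$.
\end{itemize}
We bound their probabilities averaged over $\Pb$. Lemma~\ref{lem:gen}(c) gives $Ke^{-r/K}$ for $E_1$. Lemma~\ref{lem:gen}(b) gives $2r(1-\theta)^r$ for $E_3$. Lemmas~\ref{lem:T} and~\ref{lem:gen}(a) give $(2r+1)2^{-r}/\theta$ for $E_4$.

The probability of $E_2$ is at most
\[
\sum_{|x|=r}h(o,x)\sum_{z\ge x,\ |z|=2r}h(x,z)h(z,x).
\]
By the pruning inequality, the inner sum can only increase if it is computed in the subtree rooted at $x$. Lemma~\ref{lem:gen}(a), the inequality $2ab\le a^2+b^2$ and~\eqref{eq:mtp} then bound the mean by
\[
\theta^{-1}\,\E\sum_{|z|=r}h(o,z)h(z,o)\le\theta^{-1}\,\E\sum_{|z|=r}h(o,z)^2\le Ke^{-r/K}.
\]
Let $Q$ be the probability of $E_1\cup\dots\cup E_4$ given the environment. We have shown that $\E[Q]$ decays faster than any power of $t$. By Jensen's inequality, so does $\E[\sqrt Q]$.

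{\bf Step 2: the remaining event.} Let $\T$ be infinite. Suppose that none of the $E_i$ occurs, and that $Y_s=j$ for some $s\ge t$ and some $j$ visited by $Y'$. Since $E_1$ fails, $|j|<r$. Since $E_2$ fails, $Y$ has not reached generation $2r$ by time $s$. Since $E_3$ fails, it has visited at most $2r^2$ blocks by then, so it has spent at least $t/(2r^2)$ in one of them, say $B(z)$. Since $E_4$ fails, $z$ is slow.

Let $x$ be the last common ancestor of $z$ and $j$. Then $Y$ visits $x,z,x$ in this order, where the visits may coincide if $x=z$. The walk $Y'$ visits $x$ as well. Thus $I(t)\le Q+J$, where
\[
J=\sum_{\substack{x\le z,\ |z|\le2r\\ z\text{ slow}}}h(o,x)^2\,h(x,z)\,h(z,x).
\]

{\bf Step 3: the square root.} Subadditivity of the square root and the pruning inequality give
\[
\sqrt J\le\sum_{|x|\le2r}h(o,x)f(\T_x),\qquad
f(\T_o)=\sum_{|z|\le2r}\one_{\{z\text{ slow}\}}\,\frac{h(o,z)+h(z,o)}2 .
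\]
Put $\zeta=\Pb(o\text{ is slow})$. By Lemma~\ref{lem:gen}(a), $\E\sum_{|z|=k}\one_{\{z\text{ slow}\}}h(o,z)\le\zeta/\theta$.

For the other term let $k\ge1$, and let $h^{(z)}$ denote hitting probabilities after $z$ and its descendants have been deleted. Then $h(z,o)\le h(z^-,o)\le h^{(z)}(z^-,o)$. The children $z$ of a vertex $y$, marked by $(w_{yz},\T_z)$, form a Poisson process of total mass $d$. The Mecke formula~\cite[Ch.~4]{Last} says that, in a sum over the points of a Poisson process, the process with the summed point removed has the original law and is independent of that point. Hence
\[
\E\sum_{|z|=k}\one_{\{z\text{ slow}\}}h^{(z)}(z^-,o)
=d\zeta\,\E\sum_{|y|=k-1}h(y,o)
=d\zeta\,\E\sum_{|y|=k-1}h(o,y)\le\frac{d\zeta}\theta ,
\]
where the second equality is~\eqref{eq:mtp}. For $k=0$ the term has mean $\zeta$. So $\E[f(\T_o)]\le(2r+1)d\zeta/\theta$, and Lemma~\ref{lem:gen}(a) yields
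\[
\E\big[\sqrt J\big]\le(2r+1)^2d\zeta/\theta^2 .
\]
Choose an admissible $u'>u$. Lemma~\ref{lem:T} gives $\zeta\le K(r^3/t)^{u'}$. Conditioning on survival costs a factor $1/(1-\eta)$, so the first claim follows.

The second claim holds because $I\le\sqrt I$. For the third, apply the first claim with an exponent $u'>u$. Markov's inequality, the Borel--Cantelli lemma along $t=2^k$ and the monotonicity of $I$ give the result.
\end{proof}

\subsection{Upper bounds on the correlations}\label{app:upper}

For all $s,t\ge0$, the sum $\sum_jp_s(o,j)p_t(o,j)$ is the probability that $Y'_s=Y_t$. Therefore
\begin{equation}\label{eq:coll}
\sum_jp_s(o,j)\,p_t(o,j)\le I(t).
\end{equation}
By monotone convergence, $C(\tau)$ is given by~\eqref{eq:c} with $\psi_t=p_tP$. Since $p_1\ge e^{-1}P$ entrywise, we have $\psi_t\le e\,p_{t+1}$. Thus
\begin{equation}\label{eq:up}
C(\tau)\le e\,I(\tau)+e^2\int_\tau^\infty I(t)\,dt .
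\end{equation}
If $u>1$ is admissible, Proposition~\ref{prop:I} shows that $\overline{c(\tau)}$ is bounded and $O(\tau^{1-u})$. If $u>1/2$ is admissible, it shows that almost surely $C(\tau)$ is bounded and $O(\tau^{1-2u})$. These are the upper bounds in Theorems~\ref{thm:av} and~\ref{thm:as}. They also prove the statement about constant weights.

\section{Traps}\label{app:traps}

From now on (W) holds. Let $L$ be large and $\ell=\lceil\log^2L\rceil$.

A backbone vertex $v$ is an \emph{$L$-entrance} if it has a child $y$ with the following properties.
\begin{itemize}
\item $w_{vy}\ge W(v)/3$, and $\T_y$ has at most $\ell$ vertices.
\item Some $z_0\ge y$ has $\Pi(y,z_0)\ge3\ell L$, and $\Pi(y,x)\ge1$ for all $y\le x\le z_0$.
\end{itemize}
This depends only on the record of $v$. Let $q_L=\Pin(o\text{ is an $L$-entrance})$.

A vertex $z$ is an \emph{$L$-trap} if $\deg z\le\ell$ and $p_s(z,z)\ge1/(4\ell)$ for all $s\le3L$. This does not depend on the position of the root.

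\subsection{Frequency and strength of traps}

\begin{lemma}\label{lem:q}
$q_L\ge L^{-\kappa-o(1)}$ as $L\to\infty$.
\end{lemma}

\begin{proof}
With a fixed positive probability, $o$ has exactly one backbone child and exactly one bush, and the weight towards the root $y$ of that bush is a largest of the three weights leaving $o$. Given this event, $\T_y$ is a weighted Poisson$(d_*)$ tree.

Let $U_k$ be a sum of $k$ independent copies of $\log A$. We use Cram\'er's change of measure: under $\hat\Pb$ each step has density $d_*A^\kappa$ with respect to its original law. This is a probability law by~\eqref{eq:kappa}, and the mean step is $a=d_*\chi'(\kappa)>0$. Fix $\delta>0$ and let $n=\lceil(1+\delta)a^{-1}\log L\rceil$. Let $Z$ count the vertices $z_0$, $n$ generations below $y$, that have the second property in the definition of an entrance. Then
\[
\E[Z]=\hat\E\Big[e^{-\kappa U_n};\ U_n\ge\log(3\ell L),\ \min_{k\le n}U_k\ge0\Big].
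\]
Under $\hat\Pb$, the walk $U$ stays non-negative forever with positive probability. By the law of large numbers, $\log(3\ell L)\le U_n\le(1+2\delta)\log L$ with probability tending to one. Hence $\E[Z]\ge K^{-1}L^{-\kappa(1+2\delta)}$ for large $L$. Since $Z\le|\T_y|$,
\[
\E[Z]\le\ell\,\Pb\big(Z\ge1,\ |\T_y|\le\ell\big)+\E\big[|\T_y|;\ |\T_y|>\ell\big].
\]
The last term decays faster than any power of $L$. As $\delta$ is arbitrary, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:trap}
If $v$ is an $L$-entrance, the corresponding bush contains an $L$-trap $z$ with $h(v,z)\ge1/(3\ell)$.
\end{lemma}

\begin{proof}
Rescale the conductances so that $\{v,y\}$ has conductance $1$. For $x\ge y$, the edge $\{x^-,x\}$ then has conductance $\Pi(y,x)$. Let $\pi(x)$ be the total conductance at $x$. Let $\mathcal D$ be the set of $x\ge y$ such that $\Pi(y,x')\ge1$ for all $y\le x'\le x$. Choose $z$ maximizing $\pi$ on $\mathcal D$. Then $\pi(z)\ge\pi(z_0)\ge3\ell L$ and $\deg z\le\ell$.

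The path from $v$ to $z$ has at most $\ell$ edges. The first has resistance $1$, the others have resistance at most $1$, and the side branches inside the bush are finite. So the walk from $y$ hits $z$ before $v$ with probability at least $1/\ell$. The step from $v$ to $y$ has probability at least $1/3$, which gives $h(v,z)\ge1/(3\ell)$.

At most $\ell$ edges leave $\mathcal D$, each of conductance at most $1$. Reversibility gives $p_s(z,x)\le\pi(x)/\pi(z)$. The mean number of jumps out of $\mathcal D$ during $[0,s]$, starting from $z$, is therefore at most $s\ell/\pi(z)$. This is at most $1/2$ for $s\le3L/2$. For such $s$, the Cauchy--Schwarz inequality gives
\[
p_{2s}(z,z)=\sum_x\frac{\pi(z)}{\pi(x)}\,p_s(z,x)^2\ge\sum_{x\in\mathcal D}p_s(z,x)^2\ge\frac1{4|\mathcal D|}\ge\frac1{4\ell}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:root}
$\Pin(o\text{ is an $L$-trap})\ge L^{-\kappa-o(1)}$.
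\end{lemma}

\begin{proof}
Let $F(v,z)$ indicate that $\T$ is infinite, that $z\ne v$ is an $L$-trap, and that the component of $z$ in $\T\setminus\{v\}$ has at most $\ell$ vertices. If $o$ is an $L$-entrance, then $\sum_zF(o,z)\ge1$ by Lemma~\ref{lem:trap}. If $F(v,o)=1$, then $v$ lies on every infinite ray from $o$, at distance at most $\ell$. Hence $\sum_vF(v,o)\le\ell$. By~\eqref{eq:mtp}, the probability in the statement is at least $q_L/\ell$. Lemma~\ref{lem:q} completes the proof.
\end{proof}

\subsection{An accessible trap at every scale}

We explore the tree by always expanding its most likely exit. This is the rule by which Tunstall codes are grown~\cite{Tunstall}.

\begin{lemma}\label{lem:greedy}
Let $\delta>0$. Then $\Pin$-almost surely, for every large integer $L$, there is an $L$-trap $z$ with $h(o,z)\ge L^{-\kappa-2\delta}$.
\end{lemma}

\begin{proof}
We maintain a finite non-empty \emph{frontier} of backbone vertices, initially $\{o\}$. At step $k$, choose a frontier vertex $v_k$ that is most likely to be the first frontier vertex hit by the walk from $o$, breaking ties by a fixed rule. Reveal its record, and replace it in the frontier by its backbone children.

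Until it hits the frontier, the walk moves in the finitely many blocks already revealed. So it hits the frontier almost surely, and the hitting distribution is determined by the revealed records. This has two consequences. First, the records of $v_1,v_2,\dots$ are independent and identically distributed. Second, $h(o,v_k)$ is at least the reciprocal of the size of the frontier. This size is at most $\nu(v_1)+\dots+\nu(v_k)$. By the strong law of large numbers there is an almost surely finite $K'$ such that
\[
h(o,v_k)\ge\frac1{K'k}\qquad\text{for all }k\ge1 .
\]
By Lemma~\ref{lem:q}, the probability that no $v_k$ with $k\le L^{\kappa+\delta}$ is an $L$-entrance is at most $\exp(-L^{\delta/2})$ for large $L$. This is summable in $L$. The Borel--Cantelli lemma and Lemma~\ref{lem:trap} give, for all large $L$, an $L$-trap $z$ with $h(o,z)\ge(3\ell K')^{-1}L^{-\kappa-\delta}\ge L^{-\kappa-2\delta}$.
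\end{proof}

\section{Derivation of the exponents}

The upper bounds on the correlations were proved in Appendix~\ref{app:upper}. For the lower bounds, note that at $\aal=1$ we have $\psi_s(o,j)\ge p_s(o,z)P_{zj}$, and that $\sum_jP_{zj}^2\ge1/\deg z$. So for every vertex $z$,
\begin{equation}\label{eq:low}
C(\tau)\ge\frac1{\deg z}\int_0^\infty p_s(o,z)\,p_{s+\tau}(o,z)\,ds .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:av}}

If $o$ is an $L$-trap and $\tau\le L$, then~\eqref{eq:low} with $z=o$ gives $C(\tau)\ge L/(16\ell^3)$. By Lemma~\ref{lem:root},
\[
\inf_{0<\tau\le L}\overline{c(\tau)}\ge L^{1-\kappa-o(1)} .
\]
For $\kappa>1$, take $L=\tau$. For $\kappa<1$, fix $\tau$ and let $L\to\infty$.\qed

\subsection{Proof of Theorem~\ref{thm:as}}

Fix $\delta>0$ and a large integer $L$. Let $z$ be the trap given by Lemma~\ref{lem:greedy}, and write $h=h(o,z)\ge L^{-\kappa-2\delta}$. We first show that the walk does not arrive at $z$ too late.

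Put $t=L^{1+3\delta/\kappa}$. By Proposition~\ref{prop:I}, almost surely $I(t)\le L^{-2\kappa-6\delta+o(1)}$, which is at most $h^2/2$ for large $L$. If $Y$ first hits $z$ at a time at least $t$ and $Y'$ hits $z$, the event defining $I(t)$ occurs. Hence
\[
h\,\Pw_o(t\le H_z<\infty)\le I(t)\le h^2/2,
\]
and so $\Pw_o(H_z<t)\ge h/2$.

Cover $[0,t]$ by at most $2t/L$ intervals of length $L$. One of them, say $[s_0,s_0+L]$, contains $H_z$ with probability at least $hL/(4t)$. Since $z$ is an $L$-trap, the strong Markov property gives
\[
p_s(o,z)\ge\frac{hL}{16\ell t}\qquad\text{for }s_0+L\le s\le s_0+3L .
\]
Restricting the integral in~\eqref{eq:low} to $[s_0+L,s_0+2L]$, we obtain
\[
\inf_{0<\tau\le L}C(\tau)\ge\frac L\ell\Big(\frac{hL}{16\ell t}\Big)^2\ge L^{1-2\kappa-4\delta-6\delta/\kappa-o(1)} .
\]
For $\kappa>1/2$, take $L=\lceil\tau\rceil$ and let $\delta\to0$ along a sequence. For $\kappa<1/2$, choose $\delta$ so that the exponent is positive and let $L\to\infty$.\qed

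\subsection{Proof of Theorem~\ref{thm:spec}}

The matrix $P$ is stochastic, so its Perron eigenvalue is $1$. Let $n=|\mathcal{G}_N|$, let $\lambda_1,\dots,\lambda_n$ be its eigenvalues, and put
\[
Z_N(t)=\frac1n\sum_ae^{-t(1-\operatorname{Re}\lambda_a)} .
\]
Schur's inequality states that the sum of the squared moduli of the eigenvalues of a matrix is at most the sum of the squared moduli of its entries. Together with the triangle inequality for the trace, it gives
\[
\frac1n\sum_ip_t(i,i)\le Z_N(t)\le\frac1n\sum_{i,j}p_{t/2}(i,j)^2 .
\]
For fixed $t$, expanding the exponentials shows that both sides are uniformly approximated by averages of bounded local functions. They therefore converge in probability, to $\Ei[p_t(o,o)]$ and $\Ei\sum_jp_{t/2}(o,j)^2$ respectively. The first limit is at least $t^{-\kappa-o(1)}$ by Lemma~\ref{lem:root} with $L=t$. The second is at most $\Ei[I(t/2)]\le t^{-\kappa+o(1)}$ by~\eqref{eq:coll} and Proposition~\ref{prop:I}. So both limits are $t^{-\kappa+o(1)}$.

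Since $\operatorname{Re}\lambda_a\le1$, we have
\[
Z_N(t)-e^{-\eps t}\le\mathcal{N}_N(\eps)\le e\,Z_N(1/\eps).
\]
Taking $t=\eps^{-1}\log^2(1/\eps)$ on the left proves~\eqref{eq:edge}.

For $\tilde P$ and any real vector $x$,
\[
\Big|\sum_{i,j}\tilde P_{ij}x_ix_j\Big|\le\frac12\sum_{i,j}\big(P_{ij}x_i^2+P_{ji}x_j^2\big)=\sum_ix_i^2 .
\]
Its spectral radius is thus at most $1$, and so is every entry of each of its powers. A closed walk on a tree crosses each edge equally often in the two directions, so $\tilde P^k(o,o)=P^k(o,o)$ on $\T$. The function $Z_N(t)$ formed from $\tilde P$ equals $n^{-1}\operatorname{tr}e^{t(\tilde P-\id)}$, and therefore converges in probability to $\Ei[p_t(o,o)]=t^{-\kappa+o(1)}$. The bounds~\eqref{eq:edge} follow as before. The lower bound shows that the largest eigenvalue of $\tilde P$ tends to $1$ in probability.\qed

\end{document}
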